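# Exact Passivity Degradation in Discretized Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this work, we determine how much input feedforward passivity (IFP) a primal-dual optimization agent loses under discretization. First, we prove that every consistent Runge–Kutta method loses exactly the same amount, which is linear in the stepsize. This holds for each smooth strongly convex objective once the stepsize is below a fixed multiple of the inverse Lipschitz constant. Then, we show that the forward Euler method obeys this law up to its stability limit, whereas standard higher-order methods lose arbitrarily much passivity while still stable. Next, we derive a sharp coupling gain condition for event-triggered optimization over switching balanced digraphs. Finally, a numerical example compares the exact index with an earlier formula, which it corrects.

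## I. Introduction

In distributed optimization, $N$ agents minimize $\sum_i f_i$ by exchanging information with their neighbors. A simple algorithm for this task [1]–[3] couples the agents

$$\dot x_i=-\alpha\nabla f_i(x_i)-\lambda_i,\qquad \dot\lambda_i=-u_i \tag{1}$$

through $u_i=\beta\sum_j a_{ij}(x_j-x_i)$. If $f_i$ is $\mu_i$-strongly convex, then (1) is input feedforward passive with index $-1/(\alpha\mu_i)^2$. This index yields coupling gains that are safe on balanced digraphs of any size.

An important issue is what discretization does to the index. General estimates for sampled and approximated systems are given in [5]–[7], and special integrators that preserve dissipativity are designed in [8], [9]. For (1), the work [4] shows that exact sampling with period $\delta$ lowers the index by at most $\delta/(\alpha\mu_i)$. The work [1] views the forward Euler method as a passivity degradation. It states an index that depends on the Lipschitz constant $l_i$ and diverges at the end of its stepsize range. These results aim at one-sided estimates, and the gap to the exact index is noted as open in [3] already in continuous time.

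A related issue is the choice of integrator. Every consistent Runge–Kutta method decreases the objective of a gradient flow for small stepsizes [10]. However, Runge's second-order method fails to be contractive on convex problems for arbitrarily small stepsizes [11]. To our knowledge, it has not been asked whether a more accurate integrator retains more of the passivity of (1).

In this work, we show that it does not. For every consistent Runge–Kutta method, the exact index is

$$\boxed{\ \nu_i=-\frac1{\alpha^2\mu_i^2}-\frac{\delta}{2\alpha\mu_i}\ }\tag{2}$$

whenever $\alpha\delta l_i$ is below a constant that depends only on the size of the method's coefficients. Formula (2) has no remainder term and holds for each individual objective. For forward Euler we determine the constant, which is $2$. We also show that quadratic objectives do not decide when (2) holds, and that the gain condition obtained from (2) is sharp.

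## II. Preliminaries

### A. Notation

The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $\mathrm i$ is the imaginary unit. A superscript $+$ denotes the value after one step.

### B. Convex Analysis

Let $f^*$ be the convex conjugate of $f$, and let $D_g(x',x)=g(x')-g(x)-\langle\nabla g(x),x'-x\rangle$. A convex $g$ with $L$-Lipschitz gradient satisfies [12]

$$D_g(x',x)\ge\tfrac1{2L}\|\nabla g(x')-\nabla g(x)\|^2. \tag{3}$$

If $G\ge0$ has $l$-Lipschitz gradient, the descent lemma and Young's inequality give, for $t>0$,

$$\|\nabla G(\xi)\|^2\le2lG(\xi),\qquad G(\xi+\xi')\le(1+t)G(\xi)+\left(1+\tfrac1t\right)\tfrac l2\|\xi'\|^2. \tag{4}$$

### C. Communication Network

At step $k$, the weight $a_{ij}(k)\ge0$ is positive when agent $i$ receives from agent $j$. The digraph is *weight-balanced* if $d_i(k):=\sum_ja_{ij}(k)=\sum_ja_{ji}(k)$ for all $i$. It is *uniformly jointly strongly connected* (UJSC) if, for some $T$, its union over any $T$ consecutive steps is strongly connected.

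### D. Passivity

Fix an equilibrium $(x^*,\lambda^*)$ of an agent. A discretized agent is IFP($\nu$) if some finite *storage function* $V\ge0$ of the state satisfies

$$V^+-V\le\langle x-x^*,u\rangle-\nu\|u\|^2$$

for all states and inputs. The *exact index* is the supremum of such $\nu$. Our negative results allow arbitrary $V$. The storage functions we construct vanish at the equilibrium and are $C^1$ when the objective is $C^2$.

### E. Problem Formulation

**Assumption 1.** Each $f_i:\mathbb R^m\to\mathbb R$ has $l_i$-Lipschitz gradient, and $\mu_i>0$ is its largest strong convexity constant.

**Assumption 2.** The digraph is weight-balanced at each step and UJSC, and its nonzero weights are at least some $\underline a>0$.

We drop the index $i$ until Section V. Measure time in units of $\delta$, replace $x-x^*$ by $x$ and $\alpha\delta D_f(x^*+\cdot\,,x^*)$ by $f$, and set $y=-\delta(\lambda-\lambda^*)$, $v=\delta^2u$. Then (1) becomes

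$$\dot x=z:=y-\nabla f(x),\qquad\dot y=v,$$

with $f(0)=0$ and $\nabla f(0)=0$, and the constants of $f$ are multiplied by $\alpha\delta$. We therefore take $\alpha=\delta=1$ in the lemmas and proofs of Sections III and IV.

The input is held constant during each step. A Runge–Kutta method with matrix $M=[m_{pj}]$, nodes $c_p=\sum_jm_{pj}$ and weights $b_p$ with $\sum_pb_p=1$ reads

$$K_p=y+c_pv-\nabla f\Big(x+\sum_jm_{pj}K_j\Big),\quad x^+=x+\sum_pb_pK_p,\quad y^+=y+v. \tag{5}$$

We call (5) *well posed* if the $K_p$ are unique and Lipschitz in $(x,y,v)$, and $I+qM$ is invertible for $q\in[\mu,l]$. In that case $\|K_p\|\le C(\|z\|+\|v\|)$ for a constant $C$. Explicit methods, backward Euler ($M=1$) and the implicit midpoint rule ($M=\frac12$) are well posed. By contraction, so is any method with $l\max_p\sum_j|m_{pj}|<1$.

The amplification factor for $\dot x=-qx$ is $R(q)=1-qb^T(I+qM)^{-1}\mathbf 1$. For exact sampling, $R(q)=e^{-q}$.

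We call $\sigma$ *admissible* if some storage function satisfies

$$V^+-V\le\langle x,v\rangle+\sigma\|v\|^2. \tag{6}$$

In the original units, $\nu=-\delta^2\sigma$. Thus (2) states that the least admissible number is $\sigma_\mu$, where

$$\sigma_q:=\frac1{q^2}+\frac1{2q}.$$

## III. Runge–Kutta Algorithms

### A. Unavoidable Degradation

For the scalar objective $f(x)=qx^2/2$, the variable $\zeta=z-v/q$ solves $\dot\zeta=-q\zeta$ during a step. Runge–Kutta methods commute with affine maps, so with $R=R(q)$,

$$y^+=y+v,\qquad z^+=Rz+(1-R)v/q,\qquad x=(y-z)/q. \tag{7}$$

The transfer function from $v$ to $x$ is

$$H_q(\zeta)=\frac1{q(\zeta-1)}-\frac{1-R}{q^2(\zeta-R)}.$$

**Lemma 1.** If $f$ is quadratic and $-1\le R(q)<1$ at every eigenvalue $q$ of its Hessian, then $\sigma_\mu$ is admissible.

*Proof.* For real $\zeta,\omega$ and $R\ne1$,

$$\frac{(R\zeta+(1-R)\omega)^2-\zeta^2}{2(1-R)}=\omega(\omega-\zeta)-\frac{1+R}2(\omega-\zeta)^2. \tag{8}$$

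Taking $\zeta=z$ and $\omega=v/q$ shows that $V=\frac{y^2}{2q}+\frac{z^2}{2(1-R)}$ satisfies (6) along (7) with $\sigma=\sigma_q\le\sigma_\mu$. Sum over an orthonormal eigenbasis. ∎

**Lemma 2.** Consider exact sampling, or a well-posed method with $R\ne1$ on $[\mu,l]$. Under Assumption 1, every admissible $\sigma$ satisfies $\sigma\ge\sigma_\mu$.

*Proof.* The Hessian exists almost everywhere, and $\mu$ is the infimum of its eigenvalues over the points where it exists. Fix such a point $\bar x$ and a unit eigenvector $e$ with eigenvalue $q$. The one-step map is continuous. At $(x,y,v)=(\bar x,\nabla f(\bar x),0)$ it is differentiable, and its linearization is the one-step map of the quadratic model of $f$ at $\bar x$.

Take an odd $n\ge3$, $y_0=\nabla f(\bar x)$ and $v_k=\varepsilon\cos(2\pi k/n)e$. Then $y_n=y_0$, and for a fixed vector $\xi$,

$$x_n-\bar x=R(\nabla^2f(\bar x))^n(x_0-\bar x)+\varepsilon\xi+o(\|x_0-\bar x\|+\varepsilon).$$

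Since $n$ is odd, $I-R(\nabla^2f(\bar x))^n$ is invertible. Brouwer's theorem then gives an $n$-periodic trajectory within $o(\varepsilon)$ of the periodic trajectory of the quadratic model. Summing (6) over one period yields

$$0\le\tfrac12n\varepsilon^2\left(\operatorname{Re}H_q(e^{2\pi\mathrm i/n})+\sigma\right)+o(\varepsilon^2).$$

Let $\varepsilon\to0$ and then $n\to\infty$. As $\operatorname{Re}\frac1{\zeta-1}=-\frac12$ on the unit circle, we obtain $\sigma\ge\sigma_q$. Finally, let $q\to\mu$. ∎

### B. IFP Preservation

Let $g=f-\frac\mu2\|\cdot\|^2$, which is convex, and let $s=\langle x,v\rangle+\sigma_\mu\|v\|^2$. We start from the continuous-time storage function of [1], [3],

$$S=\langle x,y\rangle-f(x)+\frac{\|z\|^2}\mu=\langle x,z\rangle+\frac\mu2\|x\|^2+D_g(0,x)+\frac{\|z\|^2}\mu\ \ge\ \frac{\|z\|^2}{2\mu}. \tag{9}$$

For a given step, define

$$G(\xi)=D_g(x+\xi,x),\quad h=x^+-x,\quad\epsilon=h-z,\quad r=z^+-z,\quad w=\nabla G(h).$$

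Note that $v=\mu h+r+w$.

**Lemma 3.** Every step with $y^+=y+v$ satisfies

$$\mu(s-S^++S)=2\langle h,w\rangle+\mu G(h)+\mu\sigma_\mu\|r+w\|^2-\|r\|^2+\mu\langle h,\epsilon\rangle+2\langle\epsilon,r\rangle.$$

*Proof.* Expanding $f(x+h)$ about $x$ gives

$$S^+-S=\langle x,v\rangle+\langle h,z+v\rangle-\tfrac\mu2\|h\|^2-G(h)+\tfrac1\mu\left(2\langle z,r\rangle+\|r\|^2\right).$$

Moreover,

$$\sigma_\mu\|v\|^2=\left(1+\tfrac\mu2\right)\|h\|^2+\left(1+\tfrac2\mu\right)\langle h,r+w\rangle+\sigma_\mu\|r+w\|^2.$$

Substitute $z=h-\epsilon$ and $v=\mu h+r+w$ in the first identity and subtract. ∎

The term $\mu\langle h,\epsilon\rangle$ has no sign, and there is no multiple of $\|h\|^2$ available to absorb it. In addition, the stages evaluate $\nabla f$ at points that $\langle h,w\rangle$ does not control. We resolve both difficulties by correcting $S$.

**Theorem 1** (Exact degradation). *For every $\Gamma\ge1$ there is $\tau(\Gamma)>0$ with the following property. Suppose that Assumption 1 holds, that $\sum_p|b_p|\le\Gamma$ and $\max_p\sum_j|m_{pj}|\le\Gamma$, and that $\alpha\delta l\le\tau(\Gamma)$. Then the exact index of the Runge–Kutta discretization of (1) is (2), and it is attained.*

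*Proof.* Assume $l\le1/(4\Gamma^2)$, so that (5) is well posed. All constants in $O(\cdot)$ depend only on $\Gamma$. Since $1-R(q)=q(1+O(q))$, Lemma 2 applies when $l$ is small. It remains to show that $\sigma_\mu$ is admissible. Define

$$J=\Gamma+1,\qquad E=G(Jz)+G(-Jz),\qquad d=v-\mu z,\qquad\rho^2=\|d\|^2+lE.$$

The function $G$ is convex and nonnegative with $G(0)=0$. Hence $G(tz)\le E$ for $|t|\le J$.

*Step 1: Stage errors.* Let $\epsilon_p=K_p-z$, $\xi_p=c_pz+\sum_jm_{pj}\epsilon_j$ and $w_p=\nabla G(\xi_p)$. Then (5) becomes

$$\epsilon_p+\mu\sum_jm_{pj}\epsilon_j=c_pd-w_p. \tag{10}$$

Put $\bar\epsilon=\max_p\|\epsilon_p\|$. By (4), $\|w_p\|\le\sqrt{2lE}+l\Gamma\bar\epsilon$, so (10) gives $\bar\epsilon\le\Gamma\|d\|+\sqrt{2lE}+\bar\epsilon/2$. Since $\epsilon=\sum_pb_p\epsilon_p$, $w=\nabla G(z+\epsilon)$ and $r=d-\mu\epsilon-w$, we obtain

$$\epsilon_p,\ w_p,\ \epsilon,\ w,\ r=O(\rho).$$

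Using $\mu\sigma_\mu\ge1/\mu$ and $r+w=d-\mu\epsilon$ in Lemma 3 gives

$$\mu(s-S^++S)\ge\frac{\|d\|^2}\mu+2\langle z,w\rangle+\mu\langle z,\epsilon\rangle-O(\rho^2). \tag{11}$$

*Step 2: Cancellation of $\mu\langle z,\epsilon\rangle$.* By convexity and (4),

$$\pm\langle z,w_p\rangle\le G(\xi_p\pm z)\le2G((c_p\pm1)z)+O(\rho^2)\le2E+O(\rho^2).$$

The same bound holds for $w$, with $c_p$ replaced by $1$. As $\mu\le l\le 1$, both $\mu\langle z,w_p\rangle$ and $\mu\langle z,w\rangle$ are $O(\rho^2)$.

Let $\gamma^T=b^T(I+\mu M)^{-1}$ and $\chi=\sum_p\gamma_pc_p$. Then $\sum_p|\gamma_p|\le2\Gamma$, $|\chi|\le2\Gamma^2$ and $|\mu\chi|\le\frac12$. Solving (10) gives $\epsilon=\chi d-\sum_p\gamma_pw_p$, so

$$\mu\langle z,\epsilon\rangle=\mu\chi\langle z,d\rangle+O(\rho^2),\qquad\mu\langle z,r\rangle=\mu(1-\mu\chi)\langle z,d\rangle+O(\rho^2).$$

The number $\chi'=\chi/(1-\mu\chi)=O(1)$ does not depend on the state or the input, and

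$$\frac{\mu\chi'}2\left(\|z^+\|^2-\|z\|^2\right)=\mu\langle z,\epsilon\rangle+O(\rho^2). \tag{12}$$

*Step 3: Exchange of $\langle z,w\rangle$ for $E$.* Consider the state function

$$\Phi=D_g(x-Jz,x)-D_g(x+Jz,x)=G(-Jz)-G(Jz),$$

which compares the curvature behind the agent with the curvature ahead of it. After the step,

$$\Phi^+=G(h-Jz^+)-G(h+Jz^+)+2J\langle w,z^+\rangle,$$

where $h\pm Jz^+=(1\pm J)z+O(\rho)$. Convexity and (4) with $t=1/(2J)$ give

$$\begin{aligned}G(h-Jz^+)&\le\left(1+\tfrac1{2J}\right)\left(1-\tfrac1J\right)G(-Jz)+O(\rho^2),\\ \left(1+\tfrac1J\right)G(Jz)\le G((J+1)z)&\le\left(1+\tfrac1{2J}\right)G(h+Jz^+)+O(\rho^2).\end{aligned}$$

Therefore,

$$\Phi^+-\Phi\le-\frac E{3J}+2J\langle z,w\rangle+O(\rho^2). \tag{13}$$

*Step 4: The storage function.* Let

$$V=S+\frac{\chi'}2\|z\|^2+\frac\Phi{J\mu}.$$

By (11)–(13), there is $C=C(\Gamma)$ such that

$$\mu(s-V^++V)\ge\left(\frac1\mu-C\right)\|d\|^2+\left(\frac1{3J^2}-Cl\right)E.$$

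Hence, for $\mu\le l\le1/(3J^2C)$,

$$V^+-V\le s-\frac{\|v-\mu z\|^2}{2\mu^2}. \tag{14}$$

Finally, (9) and $\Phi\ge-\frac l2J^2\|z\|^2$ give $2\mu V\ge(1-l|\chi'|-lJ)\|z\|^2$. This is nonnegative once $l$ is below a constant depending only on $\Gamma$. ∎

**Remark 1.** The threshold $\tau(\Gamma)$ is independent of the dimension, the condition number and the number of stages. The case $\Gamma=1$ covers the methods of Heun and Runge, the classical fourth-order method, and any number of substeps of these between two communications. We have not optimized $\tau(\Gamma)$, and the value given by the proof is small.

## IV. Large Stepsizes

### A. Euler Methods and Exact Sampling

For forward Euler, we combine instances of (3) as in [12], [13]. As in the analysis of long gradient steps in [14], we also use iterates that are two steps apart.

**Theorem 2.** *Under Assumption 1, the exact index is (2), and it is attained,*

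*(a) for forward Euler, whenever $\alpha\delta l\le2$;*

*(b) for backward Euler and for exact sampling, for every $\delta>0$.*

*If $\alpha\delta l>2$ and $f$ is a quadratic with Hessian eigenvalue $l$, then forward Euler is not IFP($\nu$) for any $\nu$.*

*Proof.* Lemma 2 applies in (a) and (b), so it suffices to construct storage functions.

(a) If $\mu=2$, then $f$ is quadratic and Lemma 1 applies. Otherwise, $\nabla g$ is $L$-Lipschitz with $L=2-\mu>0$. Let $x_0=x$, $x_1=x^+=x+z$, $x_2=x^++z^+$ and $w'=\nabla g(x_2)-\nabla g(x_1)$. By (3),

$$Q_{ij}:=D_g(x_i,x_j)-\tfrac1{2L}\|\nabla g(x_i)-\nabla g(x_j)\|^2\ge0.$$

Here $\epsilon=0$, $\langle h,w\rangle=Q_{01}+Q_{10}+\|w\|^2/L$ and $G(h)=Q_{10}+\|w\|^2/(2L)$. Completing the square in $r$ in Lemma 3 gives

$$\mu(s-S^++S)=2Q_{01}+(2+\mu)Q_{10}+\frac{\|Lr+(2+\mu)w\|^2-\mu^2\|w\|^2}{2\mu L}. \tag{15}$$

Put $A=Lr+w-w'$, $B=w+w'$ and $\eta=1/(1+\sqrt{1+\mu})$. The numerator in (15) equals

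$$\|A+\sqrt{1+\mu}\,B\|^2+2\mu\langle w-\eta B,A\rangle+\mu\left(\|w\|^2-\|w'\|^2\right).$$

Since $r=x_2-2x_1+x_0$, expanding the $Q_{ij}$ gives

$$\begin{aligned}\langle w,A\rangle/L&=Q_{20}-Q_{21}-2Q_{10}-Q_{01},\\ \langle B,A\rangle/L&=Q_{20}-Q_{02}+2Q_{12}-2Q_{10}.\end{aligned}$$

Define the state function $W=D_g(x_1,x_0)+2\eta Q_{01}$, so that $W^+=D_g(x_2,x_1)+2\eta Q_{12}$, and let $V=S-W/\mu$. Substituting into (15) and using $1-2\eta=\mu\eta^2$, we obtain

$$\begin{aligned}\mu(s-V^++V)={}&\frac{\|A+\sqrt{1+\mu}\,B\|^2}{2\mu L}+\mu\eta^2Q_{01}+\mu(1-\eta^2)Q_{10}\\&+(1-\eta)Q_{20}+\eta Q_{02}\ \ge\ 0.\end{aligned}$$

It remains to show that $V\ge0$. Let

$$P=\langle z,w\rangle-\tfrac1{2L}\|w\|^2=D_g(x_1,x_0)+Q_{01}=D_g(x_0,x_1)+Q_{10}.$$

Then $W\le P$, and

$$D_g(0,x)=D_g(0,x_1)-D_g(x_0,x_1)-\langle w,x\rangle\ge-P-\langle w,x\rangle.$$

Average this bound with $D_g(0,x)\ge0$, insert the result in (9), and complete the square in $x$. This gives

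$$2\mu V\ge2\|z\|^2-\left\|z-\tfrac w2\right\|^2-(2+\mu)P=\left\|z-\tfrac{1+\mu}2w\right\|^2+\tfrac{\mu^3}{4L}\|w\|^2\ge0.$$

(b) Backward Euler satisfies $z^++\nabla f(x+z^+)-\nabla f(x)=z+v$, so $(1+\mu)\|z^+\|\le\|z\|+\|v\|$. Along the exact flow, $\frac{d}{dt}\|z\|\le-\mu\|z\|+\|v\|$ almost everywhere. In both cases, with $R=R(\mu)\in(0,1)$,

$$\|z^+\|\le R\|z\|+(1-R)\|v\|/\mu. \tag{16}$$

Since $\nabla f^*$ is $1/\mu$-Lipschitz, we have $\|\nabla f^*(y)-x\|\le\|z\|/\mu$ and

$$f^*(y^+)-f^*(y)\le\langle x,v\rangle+\frac{\|z\|\|v\|}\mu+\frac{\|v\|^2}{2\mu}.$$

By (16) and (8) with $\zeta=\|z\|$ and $\omega=\|v\|/\mu$, the function $V=f^*(y)+\frac{\|z\|^2}{2(1-R)}\ge0$ satisfies (6) with $\sigma=\sigma_\mu$.

For the last claim, suppose that some $\sigma>0$ is admissible. Taking $v=-x/(2\sigma)$ in (6) shows that $V\ge\|x\|^2/(4\sigma)$. As $V$ does not increase under zero input, all zero-input trajectories are bounded. This contradicts $|1-l|>1$. ∎

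**Remark 2.** Part (b) halves the degradation bound of [4, Theorem 3]. Part (a) corrects Lemma 3 of the arXiv version of [1]. The index stated there tends to $-1/(\alpha^2\mu(2l-\mu))$ as $\delta\to0$, which Lemma 2 rules out when $l>\mu$. Its proof replaces an averaged Hessian by $lI$ in a term that decreases with the Hessian.

### B. IFP Loss for Higher-order Methods

In view of Lemma 1 and Theorem 2, one might expect (2) to hold whenever the method is linearly stable. The next theorem shows otherwise.

**Theorem 3.** *Let $\alpha=\delta=1$ and fix $\mu$. There are scalar objectives satisfying Assumption 1, and $c>0$ independent of $l$, for which the following hold.*

*(a) Consider an explicit method with nodes in $[0,1]$ such that $|R|<1$ on $(0,l_0)$ and $R(l_0)=1$, where $l_0>\mu$. As $l\uparrow l_0$, the exact index is at most $-c(l_0-l)^{-1/2}$.*

*(b) For the implicit midpoint rule, the exact index is at most $-c\sqrt l$ as $l\to\infty$.*

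*In both cases, every quadratic with the same constants $\mu,l$ satisfies (2).*

*Proof.* The last statement follows from Lemmas 1 and 2. Let $\sigma$ be admissible, so that $\sigma\ge\sigma_\mu$. Below, $C$ denotes constants independent of $l$ and $\sigma$.

(a) Let $f'(x)=\mu x$ for $x\le0$ and $f'(x)=lx$ for $x\ge0$. Define the *cost* of a step as $(x-(f^*)'(y))v+\sigma v^2$, which is at most $|z||v|/\mu+\sigma v^2$. Over a cycle, $\sum(f^*)'(y)v\le0$ by convexity of $f^*$. By (6), the total cost of every cycle is therefore nonnegative.

Suppose that $x$ and $x+z$ lie in the same closed half-line, on which the curvature is $q$. Then the input $v=qz$ gives $K_p=z$ for all $p$ and maps $(x,z)$ to $(x+z,z)$. We call this a *ramp step*.

Fix a large integer $X$, independent of $l$, and take $l$ close enough to $l_0$ that $R(l)\in(0,1)$. Consider the following cycle.

1. From $(x,z)=(-X,1)$, take $2X$ ramp steps to $(X,1)$.
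2. Apply $v=1/(4\sigma l)\le l$ for $n=\lfloor1/(2-2R(l))\rfloor$ steps. By (7), $z\in[\frac12,1]$ and $x\ge X$ throughout. Each step costs $-zv/l+\sigma v^2\le-1/(16\sigma l^2)$.
3. Apply zero input until $z$ is so small that, for every small $\varepsilon\ge0$, one input with $|v|\le1$ sets $z=-\varepsilon$. The resulting position $x(\varepsilon)>0$ is continuous in $\varepsilon$, so there are arbitrarily small $\varepsilon>0$ for which $x(\varepsilon)/\varepsilon$ is an integer. Apply such an input.
4. Take ramp steps through the origin until $x\in[-X-1,-X]$. Their total cost tends to zero with $\varepsilon$, so we may assume that it is at most $1$.
5. Return to $(-X,1)$ in two steps. This is possible because (7) is controllable for $q=\mu$. By translation invariance, the two inputs are bounded independently of $X$ and $l$.

In phases 2, 3 and 5, both $z$ and $v$ are bounded independently of $X$ and $l$. For large $X$, all stage points of these steps thus lie in one half-line, which justifies the use of (7). Summing the costs gives

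$$0\le C(1+\sigma)-\frac n{16\sigma l^2}.$$

Hence $\sigma^2\ge n/C$. The claim follows from $1-R(l)\le C(l_0-l)$.

(b) Let $f'(x)=\mu x+\operatorname{sat}((l-\mu)x)$, where $\operatorname{sat}$ is the projection onto $[-1,1]$. With $\bar x=(x+x^+)/2$ and $\bar y=(y+y^+)/2$, the step is

$$x^+=R(\mu)x+\frac2{2+\mu}\big(\bar y-\operatorname{sat}((l-\mu)\bar x)\big),\qquad R(q)=\frac{2-q}{2+q}. \tag{17}$$

Let $n$ be the largest even integer not exceeding $l/8$. From $(x,y)=(\frac12,0)$, apply zero input for $n$ steps. The saturation is inactive, so $x_k=R(l)^k/2$ and $(-1)^kx_k\ge\frac14$ for $k\le n$.

Next apply the inputs $2Y$ and $-2Y$, which give $\bar y=Y$ twice. By (17), $x_{n+2}$ is continuous in $Y$ and differs from $2(1+R(\mu))Y/(2+\mu)$ by at most $C$. Hence some $|Y|\le C$ closes the cycle.

Now add $\frac t2(-1)^k$ to $y_k$, where $t>0$. This leaves all $\bar y_k$ and $x_k$ unchanged and replaces $v_k$ by $v_k-t(-1)^k$. Summing (6) over the new cycle gives

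$$0\le C-t(n/4-C)+2\sigma\left(C+(n+2)t^2\right).$$

For large $n$, the choice $t=1/(32\sigma)$ yields $\sigma^2\ge n/C$. ∎

**Remark 3.** Part (a) applies to the methods of Heun and Runge ($l_0=2$) and to the classical fourth-order method ($l_0\approx2.785$). It also applies to two Euler half-steps ($l_0=4$). Thus Theorem 2(a) fails if the algorithm of [1] merely holds its input for two iterations.

## V. Event-triggered Mechanism

We now use (2) in the communication mechanism of [1], [4]. Let $\hat x_i$ be the last state broadcast by agent $i$, with $\hat x_i(0)=x_i(0)$. This value is also passed to any new out-neighbor. Define $e_i=x_i-\hat x_i$ and

$$u_i=\beta\sum_ja_{ij}(\hat x_j-\hat x_i),\qquad\Sigma_i=\sum_ja_{ij}\|\hat x_j-\hat x_i\|^2,\qquad\theta_i=\tfrac12-|\nu_i|\beta d_i.$$

Agent $i$ broadcasts when $d_i\|e_i\|^2>\kappa_i\theta_i^2\Sigma_i$, where $\kappa_i\in[0,1)$. Within a step, the test is repeated until no agent fires. Each agent fires at most once per step, since firing sets $e_i=0$.

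**Theorem 4.** *Let Assumptions 1 and 2 hold, $\beta>0$ and $\sum_i\lambda_i(0)=0$. Let each agent use its own discretization covered by Theorem 1 or 2, with $\alpha\delta l_i<2$ for forward Euler. If*

$$\beta\sup_kd_i(k)<\frac{\alpha^2\mu_i^2}{2+\alpha\delta\mu_i}\quad\text{for all }i, \tag{18}$$

*then every $x_i(k)$ converges to the minimizer $x^*$ of $\sum_if_i$. For each of these discretizations, the right-hand side of (18) cannot be increased.*

*Proof.* The first estimate follows [1]. Condition (18) means that $\inf_k\theta_i(k)>0$. Weight balance, the Cauchy–Schwarz inequality and the triggering rule give, respectively,

$$\sum_i\langle\hat x_i-x^*,u_i\rangle=-\frac\beta2\sum_i\Sigma_i,\qquad\|u_i\|^2\le\beta^2d_i\Sigma_i,\qquad\langle e_i,u_i\rangle\le\beta\sqrt{\kappa_i}\,\theta_i\Sigma_i.$$

The sum $V$ of the storage functions therefore satisfies

$$V^+-V\le-\beta\sum_i(1-\sqrt{\kappa_i})\theta_i\Sigma_i.$$

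Thus $\Sigma_i$ and $\|u_i\|^2$ are summable in $k$.

Next, we show that $z_i\to0$, working in scaled units. Under Theorem 1, the last term of (14) is also summable, which suffices. Under Theorem 2(b), it follows from (16). For forward Euler, it follows from $\|z^+\|\le\max\{|1-\mu|,|1-l|\}\|z\|+\|v\|$. Consequently, $x_i(k+1)-x_i(k)\to0$.

Whenever $a_{ij}>0$, both $d_i$ and $d_j$ are at least $\underline a$, so $\|x_i-x_j\|\le C(\sqrt{\Sigma_i}+\sqrt{\Sigma_j})$ for a constant $C$. Together with the vanishing increments, the UJSC property gives $x_i-x_j\to0$ for all $i,j$. Since $\sum_i\lambda_i=0$ is conserved and $z_i\to0$, we have $\sum_i\nabla f_i(x_i)\to0$. Strong convexity then gives $x_i\to x^*$.

For sharpness, take identical agents with $f=\mu x^2/2$ in scaled units and $\kappa_i=0$, on a directed $N$-cycle with weights $d$. Let $\beta'=\delta^2\beta d$, $\phi=2\pi/N$ and $\Lambda=\beta'(1-e^{\mathrm i\phi})$. The Fourier mode of frequency $\phi$ has zero sum, and $e^\psi$ is one of its eigenvalues if $1/H_\mu(e^\psi)=-\Lambda$. Since

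$$1/H_\mu(e^\psi)=\mu\psi+\sigma_\mu\mu^2\psi^2+O(\psi^3),$$

there is a root with $\mu\psi=-\Lambda-\sigma_\mu\Lambda^2+O(\Lambda^3)$. For this root,

$$\mu\operatorname{Re}\psi=\beta'\phi^2\left(\sigma_\mu\beta'-\tfrac12\right)+O(\phi^3).$$

If $\beta d$ exceeds the bound in (18), then $\sigma_\mu\beta'>\frac12$, and the mode diverges for large $N$. ∎

## VI. Numerical Example

In this section, we evaluate (2) on the five objectives of [1, Section V], with $\alpha=1$, $\delta=0.1$ and $d_i\le1$.

| Agent | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $(\mu_i,l_i)$ | (1, 1) | (1, 1) | (1, 3) | (1, 2) | (1.2, 2.41) |
| Index in [1] | −1.39 | −1.39 | −0.44 | −0.59 | −0.45 |
| Exact index | −1.05 | −1.05 | −1.05 | −1.05 | −0.74 |

The earlier values are conservative for agents 1 and 2 and too optimistic for the others. The gains simulated in [1] remain valid, and the gain bound grows from $0.36$ to $0.476$. At $\delta=0.5$ it grows from about $0.05$ to $0.4$. The stepsize range extends from $\delta<10/17$ to $\delta<2/3$.

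The correction can also decide stability. Take four agents with $f_i(x)=\frac12x^T\operatorname{diag}(1,3)x$ on a directed cycle with unit weights, and let $\alpha=\beta=1$ and $\delta=0.1$. The index $-0.44$ satisfies the gain condition of [1, Theorem 2], while (18) fails. The forward Euler iteration has the eigenvalues $1+\delta\psi$ with $\psi^2+\psi+1-\mathrm i=0$. The root $\psi=\mathrm i$ gives an eigenvalue of modulus $\sqrt{1.01}$, so the algorithm diverges.

## VII. Conclusion

We have shown that all consistent Runge–Kutta methods with small stepsizes degrade the IFP index of the primal-dual agent by exactly $\delta/(2\alpha\mu)$, and that forward Euler does so on its whole stability range. The resulting coupling gain condition is sharp. The largest stepsize for which a given higher-order method obeys this law remains open.
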